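\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{A Short Proof of the Tight Asymptotic Bounds\\ on Online Checkpointing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online checkpointing algorithm stores $k$ past states of a running computation, and may at any moment overwrite one of them with the present state. Its efficiency is the worst ratio, over all times, between the longest stretch without a stored state and the length of a stretch in a perfectly even arrangement.

Bar-On et al.\ proved that the best possible efficiency $q_k$ tends to $\ln4$. Their upper bound analyzes a recursive algorithm, and their lower bound is an induction that rests on several exchange arguments.

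In this paper we give short, self-contained proofs of both bounds. For the upper bound we write down the stored states explicitly, and for the lower bound we integrate the memory in use while the time doubles. The results are also somewhat stronger: $q_k>\ln4$ for every $k\ge2$, odd or even, and $q_k\le\ln4+O((\log k)/k)$, where the previous error term was $O(1/\log k)$.
\end{abstract}

\section{Introduction and Notation}\label{sec:intro}

A long computation can be returned to an earlier moment by restarting it from a saved copy of its state, called a \emph{checkpoint}. The price is the work that must be repeated, which is the distance from the desired moment back to the preceding checkpoint. If there is room for only $k$ checkpoints, we would like them to be evenly spaced. However, the computation keeps growing and only its present state can be saved, so some unevenness is unavoidable. The online checkpointing problem asks how much.

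The study of rollback strategies goes back at least to Chandy and Ramamoorthy~\cite{CR72}. The measure of evenness considered here was suggested by Ahlroth, Pottonen and Schumacher~\cite{APS13}. It was studied by Bringmann, Doerr, Neumann and Sliacan~\cite{BDNS15}, and then by Bar-On, Dinur, Dunkelman, Hod, Keller, Ronen and Shamir~\cite{BDD20}, whose model and terminology we use.

Let $k\ge2$. A \emph{$k$-checkpoint algorithm} has an unbounded sequence of times $0<t_1<t_2<\cdots$. It starts with checkpoints at $t_1,\ldots,t_k$, and at each time $t_i$ with $i>k$ it performs an \emph{update}, moving a checkpoint of its choice to $t_i$. For $T\ge t_k$, the \emph{snapshot} $S(T)$ is the set of checkpoint locations after all updates at times up to and including $T$. A location that has been given up is never occupied again, so
\begin{equation}\label{eq:persist}
y\in S(T')\quad\Longrightarrow\quad y\in S(T)\ \text{ whenever }\ \max\{y,t_k\}\le T\le T'.
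\end{equation}
The snapshot $S(T)$ cuts $(0,T]$ into $k+1$ \emph{subintervals} $(x,y]$, the last of which may be empty. The algorithm is \emph{$q$-efficient} if, for every $T\ge t_k$, they all have length at most $qT/(k+1)$. We denote by $q_k$ the infimum of all $q$ for which a $q$-efficient $k$-checkpoint algorithm exists.

An interval doubling algorithm gives $q_k\le2$~\cite{APS13}. In~\cite{BDNS15} it was shown that $2-\ln2-o(1)\le q_k\le1.59+o(1)$, and that $q_k\le\ln4+o(1)$ along the powers of~$2$. The main theorem of~\cite{BDD20} is that $q_k\to\ln4$. In quantitative form it states that
\begin{align}
\Bigl(1-\frac{q_k}{k+1}\Bigr)^{-k/2}\ge2\quad\text{and}\quad q_k>\ln4 &\qquad\text{for even }k\ge2,\label{eq:oldLB}\\
q_k\le\Bigl(1+\frac3{\log_2k}\Bigr)\frac{k+1}{k}\ln4 &\qquad\text{for }k\ge2^{13}.\label{eq:oldUB}
\end{align}
(The same paper determines $q_k$ for $k\le10$, partly by computer. We do not revisit that separate result.)

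In this paper we give a simpler proof of the main theorem, in the following stronger form.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] For every $k\ge2$ we have $q_k\ge(k+1)\bigl(1-4^{-1/k}\bigr)>\ln4$.
\item[\textup{(b)}] For every $k\ge6$ we have $q_k\le\dfrac{k+1}{k-\lceil\log_2k\rceil-1}\,\ln4$.
\end{enumerate}
In particular, $q_k=\ln4+O((\log k)/k)$.
\end{theorem}

Part~(a) is a rearrangement of~\eqref{eq:oldLB} without the parity restriction. Part~(b) implies the inequality in~\eqref{eq:oldUB} for all $k\ge16$.\footnote{With $x=\log_2k$, the comparison amounts to $(\lceil x\rceil+1)(x+3)\le3k$, and $(x+2)(x+3)\le3\cdot2^x$ for $x\ge4$.}

The only earlier proof we know is that of~\cite{BDD20}. Its upper bound computes the efficiency of an algorithm \textsc{Recursive} by induction, and then estimates the result through the partial derivatives of a function of two variables. We keep the idea behind \textsc{Recursive} and its predecessor \textsc{Binary}~\cite{BDNS15}, which is to update along a geometric progression and to thin out older checkpoints by successive factors of~$2$. The difference is that we reserve about $\log_2k$ checkpoints for rounding, after which the length of a subinterval is bounded in one line. We describe the stored set as the multiples of powers of~$2$ lying beyond moving cutoffs; descriptions of this kind are also used in data stream curation~\cite{MRD24}.

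The lower bound of~\cite{BDD20} first brings the algorithm to a normal form, using four exchange arguments, and then bounds a sum of removal times by induction. From it we borrow the time window $[1,2]$ and the normalization that places a long-lived checkpoint at time~$1$. Summing over a doubling period is a much older device, used by de Bruijn and Erd\H{o}s~\cite{dBE49} for points on a circle. Our new step is to charge the memory used during the window to the subintervals of the \emph{final} snapshot. Each subinterval can then be treated on its own, for an arbitrary algorithm, and neither a normal form nor an induction is needed.

\medskip
Section~\ref{sec:basic} contains two short observations. We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}, and close with an open problem in Section~\ref{sec:conclusion}.

\section{Basic Observations}\label{sec:basic}

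Throughout the paper we write $b=q/(k+1)$, so that $q$-efficiency means that no subinterval at time $T$ is longer than $bT$. For $0<b<1$ we put $G=1/(1-b)$. Both bounds use Bernoulli's inequality, which expresses the convexity of $\alpha\mapsto(1-b)^\alpha$:
\begin{equation}\label{eq:bern}
G^{-\alpha}\le1-\alpha b\quad\text{if }0\le\alpha\le1,
\qquad\qquad
G^{-\alpha}\ge1-\alpha b\quad\text{if }\alpha\le0\text{ or }\alpha\ge1.
\end{equation}

The first observation lets us describe an algorithm by listing the checkpoints it must keep.

\begin{property}\label{prop:spare}
Let $G>1$, and let $E_0,E_1,\ldots$ be sets of at most $k$ integers each, with $\max E_n=n$ and $E_{n+1}\subseteq E_n\cup\{n+1\}$. Then there is a $k$-checkpoint algorithm such that, for all $n\ge0$, we have $t_{k+n}=G^n$ and $S(G^n)\supseteq\{G^i:i\in E_n\}$.
\end{property}

\begin{proof}
Pad $E_0$ with negative integers to size $k$, and start from the corresponding powers of $G$. Just before time $G^{n+1}$, at most $k-1$ checkpoints have their exponent in $E_{n+1}$. Move the oldest of the others to $G^{n+1}$.
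\end{proof}

The second observation provides a checkpoint that survives a doubling of time.

\begin{property}\label{prop:normal}
If an algorithm is $b(k+1)$-efficient with $b<1/2$, then $z\in S(2z)$ for some $z\ge t_k$.
\end{property}

\begin{proof}
Choose $T$ with $(1/2-b)T\ge t_k$. The closed interval $[(1/2-b)T,\,T/2]\subset(0,T)$ contains some $z\in S(T)$, since otherwise it would lie in a subinterval longer than $bT$. As $2z\le T$, the claim follows from~\eqref{eq:persist}.
\end{proof}

\section{An Asymptotically Optimal Upper Bound}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(b). The algorithm uses every power of $G$ between roughly $T/2$ and the present time $T$, every second power between roughly $T/4$ and $T/2$, and so on.

\subsection{An explicit geometric algorithm}

Given $k\ge6$, let
\[
J=\lceil\log_2k\rceil,\qquad m=\frac{k-J-1}{2}\ge1,\qquad G=2^{1/m},\qquad b=1-1/G.
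\]
The number $m$ need not be an integer. For $n\ge0$ and $0\le j\le J$, let $a_j=a_j(n)$ be the result of rounding $n-jm$ down to a multiple of $2^j$. Then $a_J\le\cdots\le a_1\le a_0=n$, because $a_{j+1}$ is itself a multiple of $2^j$ below $n-jm$. Define
\[
E_n=\bigcup_{j=0}^{J-1}\bigl(2^j\mathbb Z\cap[a_{j+1},n]\bigr).
\]
In other words, $E_n$ descends from $n$ to $a_1$ in steps of $1$, then to $a_2$ in steps of $2$, and in general from $a_j$ to $a_{j+1}$ in steps of $2^j$, ending at $a_J$. Each $a_j(n)$ is nondecreasing in $n$, so $E_{n+1}\subseteq E_n\cup\{n+1\}$.

\begin{example*}
For $k=13$ we have $J=m=4$. At $n=21$ we get $(a_4,\ldots,a_0)=(0,8,12,16,21)$ and $E_{21}=\{0,8,12,14,16,17,18,19,20,21\}$.
\end{example*}

\subsection{Analyzing the algorithm}

\begin{proposition}\label{prop:count}
For all $n\ge0$ we have $|E_n|\le k$.
\end{proposition}

\begin{proof}
Write $a_j=n-jm-2^j\theta_j$, where $0\le\theta_j<1$ and $\theta_0=0$. Counting steps,
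\[
|E_n|-1=\sum_{j=0}^{J-1}\frac{a_j-a_{j+1}}{2^j}
=\sum_{j=0}^{J-1}\Bigl(\frac m{2^j}+2\theta_{j+1}-\theta_j\Bigr)
<2m+\theta_J+\sum_{j=1}^{J}\theta_j<2m+J+1=k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Proposition~\ref{prop:count}, we may apply Property~\ref{prop:spare} to the sets $E_n$ and obtain a $k$-checkpoint algorithm. Let $G^n\le T<G^{n+1}$. Additional checkpoints can only shorten subintervals, so it suffices to bound the pieces into which the points $G^i$, $i\in E_n$, cut $(0,T]$. Note that $G^{a_j}\le G^{n-jm}\le2^{-j}T$ for every~$j$. There are three types of pieces.
\begin{enumerate}
\item The last piece has length $T-G^n<T-T/G=bT$.
\item A piece between $G^{i-2^j}$ and $G^i$, where $i\le a_j$, has length
\[
G^i\bigl(1-G^{-2^j}\bigr)\le2^{-j}T\cdot2^jb=bT,
\]
by~\eqref{eq:bern}.
\item The first piece has length $G^{a_J}\le2^{-J}T\le T/(2m)\le bT$. The last step holds since $1/2=G^{-m}\ge1-mb$, again by~\eqref{eq:bern}.
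\end{enumerate}
Hence $q_k\le(k+1)b$, and $b=1-1/G\le\ln G=(\ln4)/(k-J-1)$.
\end{proof}

\section{An Asymptotically Optimal Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(a). Fix $k\ge2$ and an arbitrary $b(k+1)$-efficient $k$-checkpoint algorithm. Our goal is to show that $b\ge1-4^{-1/k}$. This is clear if $b\ge1/2$, so assume $b<1/2$. Rescaling time does not affect efficiency, so by Property~\ref{prop:normal} we may also assume that
\[
t_k\le1\qquad\text{and}\qquad1\in S(2).
\]

\subsection{The load of a subinterval}

\begin{defn*}
The \emph{load} of an interval $(x,y]$ is the average number of checkpoints it contains between times $1$ and $2$:
\[
L(x,y)=\int_1^2\bigl|S(T)\cap(x,y]\bigr|\,dT.
\]
\end{defn*}

The subintervals of $S(2)$ partition $(0,2]$, so their loads add up to $k$. Each of them lies on one side of the checkpoint at~$1$, and we bound its load in terms of its endpoints alone.

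\begin{lemma}\label{lem:load}
Let $(x,y]$ be a nonempty subinterval of $S(2)$, and let $s=(y-x)/b$. Then
\[
L(x,y)\ge
\begin{cases}
s&\text{if }y\le1,\\[2pt]
2\log_G(y/x)-s&\text{if }x\ge1.
\end{cases}
\]
\end{lemma}

\begin{proof}
The number $s$ is the earliest time at which a subinterval of length $y-x$ is allowed; in particular $s\le2$. Put $u=\max\{1,y\}$. For $u\le T<2$, the snapshot $S(T)$ contains $y$, by~\eqref{eq:persist}. For $u\le T<s$ it also contains a point strictly between $x$ and $y$, because $(x,y]\subseteq(0,T]$ and $y-x>bT$. Therefore
\begin{equation}\label{eq:load}
L(x,y)\ge(2-u)+\max\{0,\,s-u\}.
\end{equation}
If $y\le1$ then $u=1$, and~\eqref{eq:load} gives $L(x,y)\ge s$.

Now let $x\ge1$, so that $u=y$, and write $y=G^\lambda x$ with $\lambda>0$. If $\lambda\le1$, then $s=y(1-G^{-\lambda})/b\ge\lambda y$ by~\eqref{eq:bern}. Using~\eqref{eq:load} and $y\le2$ we get
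\[
L(x,y)+s\ge2-(1-\lambda)y\ge2\lambda.
\]
If $\lambda>1$, then $s-y=(y/G-x)/b=x(G^{\lambda-1}-1)/b\ge\lambda-1$, by~\eqref{eq:bern} and $x\ge1$. This time~\eqref{eq:load} gives
\[
L(x,y)+s\ge2+2(s-y)\ge2\lambda.\qedhere
\]
\end{proof}

\subsection{Lower bound of $\ln4$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Sum Lemma~\ref{lem:load} over the nonempty subintervals of $S(2)$. The values of $s$ add up to $1/b$ on each of $(0,1]$ and $(1,2]$, and the logarithms telescope. Thus
\[
k\ \ge\ \frac1b+2\log_G2-\frac1b\ =\ \log_G4.
\]
Hence $G^k\ge4$, that is, $b\ge1-4^{-1/k}$. The algorithm was arbitrary, so $q_k\ge(k+1)(1-4^{-1/k})$.

For $k=2$ this bound is $3/2>\ln4$. For $k\ge3$, the inequality $1-e^{-w}>w-w^2/2$ with $w=(\ln4)/k$ gives
\[
(k+1)\bigl(1-4^{-1/k}\bigr)>\Bigl(1+\frac1k\Bigr)\Bigl(1-\frac{\ln2}k\Bigr)\ln4>\ln4,
\]
where the last step holds because $(1+1/k)\ln2\le\frac43\ln2<1$.
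\end{proof}

\section{Concluding Remarks and Open Problems}\label{sec:conclusion}

The two proofs give the constant $\ln4$ a common explanation. Keeping the newest subinterval below $bT$ takes about $\log_G2$ updates each time $T$ doubles. Keeping all subintervals below $bT$ requires twice that many checkpoints, by Section~\ref{sec:lower}, and a logarithmic number of additional checkpoints suffices, by Section~\ref{sec:upper}.

Theorem~\ref{thm:main} places $q_k-\ln4$ between $\Omega(1/k)$ and $O((\log k)/k)$. The logarithm comes from rounding separately at each of the $J$ cutoffs. We leave open whether it can be removed.

\end{document}
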